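\documentclass[reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage[left=2.4cm,right=2.4cm,top=2.4cm,bottom=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
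\newcommand{\ler}[1]{\left( #1 \right)}
\newcommand{\lers}[1]{\left\{ #1 \right\}}
\DeclareMathOperator{\tr}{tr}

\title[Kantorovich duality for non-linear quantum optimal transport]{Strong Kantorovich duality for non-linear quantum optimal transport with generic cost, and a sharp dimension-free rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 49Q22; 81P16. Secondary: 90C22.}
\keywords{quantum optimal transport, generic cost, Kantorovich duality, quantum de Finetti theorem}

\begin{document}

\begin{abstract}
Bunth, Pitrik, Titkos and Virosztek proved Kantorovich duality for a linear relaxation of their quantum optimal transport problem with generic cost, and showed that the relaxation can lower the optimal value. We prove strong duality for the original, non-linear problem, for arbitrary states on a separable Hilbert space and arbitrary positive cost operators. The potentials act on $n$ copies of the initial and of the final system. Two-body potentials suffice, while neither one-body potentials nor a bounded number of copies do, even on quantum bits. For bounded costs of rank $r\geq 3$ and a fixed number $K \geq 2$ of observables, we show that the largest possible duality gap on $n$ copies is of exact order $\sqrt{(r/n)\log(1+n/r)}$, with no dependence on the dimension. As an application, we obtain a dual formula with a dimension-free error bound for all quantum $(p,q)$-Wasserstein distances.
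\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and main result}

Kantorovich turned the transport problem of Monge into a linear program, and the dual of this program has been a basic tool of the theory ever since. A transport plan bounds the optimal cost from above, an admissible pair of potentials bounds it from below, and strong duality says that these bounds meet. We refer to \cite{Villani} for the classical theory.

Several quantum versions of the transport problem are based on couplings, among them those of Golse, Mouhot and Paul \cite{GMP} and of De Palma and Trevisan \cite{DPT}. Their duality theory is well developed when the loss is linear in the coupling. Caglioti, Golse and Paul treated the quadratic cost in position and momentum \cite{CGP}, and Cole, Eckstein, Friedland and \.Zyczkowski the finite-dimensional case \cite{CEFZ}. Barthe et al.\ allowed all costs that are bounded below \cite[Theorem 56]{Barthe}, and Gerolin and Lin recently obtained duality for barycenters \cite{GL}.

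Bunth, Pitrik, Titkos and Virosztek extended the problem of \cite{DPT} to generic classical cost functions \cite{BPTV-p}. In their model $K$ observables are measured on $K$ independent copies of a coupling $\Pi$, so the loss $\tr[\Pi^{\otimes K}C]$ is in general neither linear nor convex in $\Pi$. In \cite[Theorem 1]{BPTV} they proved strong duality for a linear relaxation, in which $\Pi^{\otimes K}$ is replaced by any state with the same one-body marginals. They also showed that the relaxed minimum can be strictly smaller than the original one \cite[Proposition 4]{BPTV}. For the original problem they obtained duality when the cost is a sum of $K$ separate terms, in which case the loss is linear \cite[Corollary 2]{BPTV}.

In this paper we prove strong duality for the original problem with no restriction on the cost (Theorem \ref{thm:duality}). The dual problem keeps the classical form: there is one potential on the initial side and one on the final side, and their sum is dominated by the cost. The potentials now act on $n$ copies of the respective systems, and the cost is averaged over the copies. We then determine how many copies are needed (Theorem \ref{thm:rate}). If the classical cost takes values in $[0,1]$ and has rank at most $r$, then the duality gap on $n$ copies is at most
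\[
10\,K^{3/2}\sqrt{\frac rn\log\ler{1+\frac nr}}
\]
for all Hilbert spaces, observables and states. For $K\geq2$ and $r\geq3$ the dependence on $n$ and $r$ is optimal, including the logarithm. The proof rests on a dimension-free estimate for correcting the marginals of a bipartite state (Proposition \ref{prop:repair}), which we derive from a second moment bound for optimal potentials. In Section \ref{sec:applications} we apply the result to Lipschitz costs and to the $(p,q)$-Wasserstein distances of \cite{BPTV-p}.

The qualitative part of our argument combines known ideas. The use of the quantum de Finetti theorem \cite{Stormer,HM} to pass from a linear problem on many copies to a non-linear problem on one copy comes from mean field theory \cite{FSV}. That constraints on two copies restrict the support of the de Finetti measure was used, for instance, in \cite{LGG,CBS}. The closest quantitative results we know are the hierarchies for constrained bilinear optimization of Berta, Borderi, Fawzi and Scholz \cite{BBFS} and of Zeiss, Ko{\ss}mann, Schwonnek and Pl\'avala \cite{ZKSP}. They are finite-dimensional, and their error bounds depend on the state spaces. They also impose the constraints on one copy conditionally on all the others, so their multipliers do not separate into an initial and a final potential. Our lower bound does not concern those hierarchies. For classical problems that are quadratic in the plan, dual formulas of other kinds can be found in \cite{ZGMS,RMPG,CDIS}.

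\subsection{Basic notions, notation}

All Hilbert spaces are complex and separable. We write $\cS(\cH)$ for the set of states (density operators) on $\cH$ and $\cB(\cH)^{sa}$ for the bounded self-adjoint operators. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The transpose $X^T$ of an operator on $\cH$ acts on the dual space $\cH^*$. The two marginals of a bipartite operator $\Sigma$ are $\Sigma_1$ and $\Sigma_2$. We put $\cK=\cH\otimes\cH^*$, and following \cite{DPT} we define the couplings of $\rho,\omega\in\cS(\cH)$ by
\[
\cC(\rho,\omega)=\lers{\Pi\in\cS(\cK)\,\middle|\,\Pi_1=\omega,\ \Pi_2=\rho^T}.
\]
We identify $\cK^{\otimes n}$ with $\cH^{\otimes n}\otimes(\cH^{\otimes n})^*$, and for $X,Y\in\cB(\cH^{\otimes n})^{sa}$ we abbreviate
\[
Y\oplus X^T:=Y\otimes I+I\otimes X^T .
\]

Let $P_s$ be the unitary that permutes the $n$ copies of $\cK$ according to the permutation $s$. A state is \emph{symmetric} if it commutes with every $P_s$. For $j\leq n$ and a bounded operator $W$ on $\cK^{\otimes j}$ let
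\[
W^{[n]}=\frac1{n!}\sum_s P_s\ler{W\otimes I^{\otimes(n-j)}}P_s^* .
\]
For $\Gamma\in\cS(\cK^{\otimes n})$ let $\Gamma_{[j]}$ be the marginal of $\frac1{n!}\sum_sP_s\Gamma P_s^*$ on the first $j$ copies. Thus $\tr[\Gamma W^{[n]}]=\tr[\Gamma_{[j]}W]$. If $C$ is a positive, possibly unbounded self-adjoint operator on $\cK^{\otimes j}$, we define
\[
\tr[\Gamma C^{[n]}]=\tr[\Gamma_{[j]}C]=\sup_{M>0}\tr[\Gamma_{[j]}\min(C,M)]\in[0,\infty].
\]
This quantity is lower semicontinuous in $\Gamma$ for the trace norm. For bounded $U$, the inequality $U\leq C^{[n]}$ means that $\tr[\Gamma U]\leq\tr[\Gamma C^{[n]}]$ for all states $\Gamma$. This is the usual order of quadratic forms.

We will use three standard facts.
\begin{enumerate}
\item[(F1)] A set of states on a finite tensor product is relatively compact in trace norm if its marginals on each factor form a relatively compact set. Indeed, one can choose finite rank projections $Q_i$ on the factors so that the expectations of $I-Q_i$ are uniformly small. Their tensor product $Q$ satisfies $I-Q\leq\sum_i(I-Q_i)$, and $\|\Gamma-Q\Gamma Q\|_1\leq2\tr[\Gamma(I-Q)]^{1/2}$.
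\item[(F2)] (Hudson and Moody \cite{HM}.) Let $\gamma_j\in\cS(\cK^{\otimes j})$, $j\geq1$, be symmetric states such that $\gamma_j$ is a marginal of $\gamma_{j+1}$. Then there is a probability measure $\lambda$ on $\cS(\cK)$ with $\gamma_j=\int\Sigma^{\otimes j}\dd\lambda(\Sigma)$ for all $j$.
\item[(F3)] The quantum relative entropy $D$, with natural logarithm, has the following properties \cite{OP,CL}. If $\sigma\leq a\tau$, then $D(\sigma\|\tau)\leq\log a$. If all $\ell$ one-body marginals of $\Omega$ equal $\sigma$, then $D(\Omega\|\tau^{\otimes\ell})\geq\ell D(\sigma\|\tau)$. Finally, $D(\sigma\|\tau)\geq-2\log\tr[\sqrt\sigma\sqrt\tau]\geq\|\sqrt\sigma-\sqrt\tau\|_2^2$.
\end{enumerate}

\section{Kantorovich duality for the non-linear problem}\label{sec:duality}

Let $\cA=(A_1,\dots,A_K)$ be self-adjoint operators on $\cH$ with spectral measures $E_1,\dots,E_K$, and let $c\geq0$ be a Borel function on $\R^K\times\R^K$. We regard $c$ as a function of the $K$ pairs $u_k=(x_k,y_k)\in\R^2$. With the projection valued measures $\mathrm dG_k(x,y)=\mathrm dE_k(y)\otimes\mathrm dE_k^T(x)$ on $\cK$, the cost operator of \cite{BPTV-p,BPTV} is
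\begin{equation}\label{eq:cost}
C_c^{(\cA)}=\int c(u_1,\dots,u_K)\dd G_1(u_1)\otimes\dots\otimes\mathrm dG_K(u_K).
\end{equation}
In this section $C$ may be any positive self-adjoint operator on $\cK^{\otimes K}$. The primal problem is the one posed in \cite[Section 2.1]{BPTV-p}.

\begin{problem}\label{prob:primal}
Given $\rho,\omega\in\cS(\cH)$,
\[
\text{minimize }\ F(\Pi):=\tr[\Pi^{\otimes K}C]\ \text{ over }\ \Pi\in\cC(\rho,\omega).
\]
\end{problem}

We denote the optimal value by $T\in[0,\infty]$. It is attained, by (F1) and lower semicontinuity. The linear relaxation of \cite{BPTV} minimizes $\tr[\Gamma C]$ over the states on $\cK^{\otimes K}$ with marginal $\omega$ on each factor $\cH$ and $\rho^T$ on each factor $\cH^*$. We denote its value by $T_{\mathrm{lin}}$. We propose the following dual of Problem \ref{prob:primal}.

\begin{problem}\label{prob:dual}
Given $\rho,\omega\in\cS(\cH)$,
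\[
\text{maximize }\ \tr[\omega^{\otimes n}Y]+\tr[\rho^{\otimes n}X]
\]
over all $n\geq K$ and $X,Y\in\cB(\cH^{\otimes n})^{sa}$ such that $Y\oplus X^T\leq C^{[n]}$.
\end{problem}

Let $T_n$ be the supremum in Problem \ref{prob:dual} when $n$ is fixed. We call $T-T_n$ the \emph{duality gap on $n$ copies}.

\begin{theorem}\label{thm:duality}
Let $C$ be a positive self-adjoint operator on $\cK^{\otimes K}$, and let $\rho,\omega\in\cS(\cH)$.
\begin{enumerate}
\item[(i)] Problems \ref{prob:primal} and \ref{prob:dual} have the same optimal value. More precisely,
\begin{equation}\label{eq:Tn}
T_n=\min\lers{\tr[\Gamma C^{[n]}]\,\middle|\,\Gamma\in\cC(\rho^{\otimes n},\omega^{\otimes n})},
\end{equation}
we have $T_{\mathrm{lin}}\leq T_K\leq T_{K+1}\leq\cdots$, and $\lim_nT_n=T$.
\item[(ii)] Two-body potentials suffice. With $X,Y$ running over $\cB(\cH^{\otimes2})^{sa}$,
\begin{equation}\label{eq:two-body}
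T=\sup\lers{\tr[\omega^{\otimes2}Y]+\tr[\rho^{\otimes2}X]\,\middle|\,(Y\oplus X^T)^{[n]}\leq C^{[n]}\text{ for some }n\geq\max(K,2)}.
\end{equation}
The supremum is unchanged if the constraint is replaced by
\begin{equation}\label{eq:n-free}
\tr[\Sigma^{\otimes2}(Y\oplus X^T)]\leq\tr[\Sigma^{\otimes K}C]\quad\text{for all }\Sigma\in\cS(\cK).
\end{equation}
\end{enumerate}
\end{theorem}

We need linear duality with more constraints than in \cite{BPTV}. The proof of the next lemma is a variant of the arguments in \cite{CGP,BPTV}, with unbounded costs handled by truncation as in \cite{Barthe}.

\begin{lemma}\label{lem:linear}
Let $\Gamma_0$ be a state on a finite tensor product $\cG$ of Hilbert spaces. Let $\cV\subset\cB(\cG)^{sa}$ be a real subspace containing all bounded self-adjoint operators that act on a single factor, and let
\[
\cM=\lers{\Gamma\in\cS(\cG)\,\middle|\,\tr[\Gamma U]=\tr[\Gamma_0U]\text{ for all }U\in\cV}.
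\]
Let $W_1\leq W_2\leq\cdots$ belong to $\cB(\cG)^{sa}$, and put $w(\Gamma)=\sup_M\tr[\Gamma W_M]$. Then
\[
\min_{\Gamma\in\cM}w(\Gamma)=\sup\lers{\tr[\Gamma_0U]\,\middle|\,U\in\cV,\ \tr[\Gamma U]\leq w(\Gamma)\text{ for all }\Gamma\in\cS(\cG)}.
\]
\end{lemma}

\begin{proof}
Denote the right-hand side by $S$. Clearly $w\geq S$ on $\cM$. The functional
\[
\beta(W)=\sup\lers{\tr[\Gamma_0U]\,\middle|\,U\in\cV,\ U\leq W}
\]
on $\cB(\cG)^{sa}$ is finite, superadditive and positively homogeneous, and $\beta(W_M)\leq S$. Fix $M$. By the Hahn--Banach theorem there is a linear functional $\Lambda\geq\beta$ with $\Lambda(W_M)=\beta(W_M)$. It is positive, since $\beta\geq0$ on positive operators. Applying $\Lambda\geq\beta$ to $\pm U$ gives $\Lambda(U)=\tr[\Gamma_0U]$ for $U\in\cV$.

For projections as in (F1), we can therefore make $\Lambda(I-Q)\leq\sum_i\tr[\Gamma_0(I-Q_i)]$ arbitrarily small. By the Cauchy--Schwarz inequality, $|\Lambda(W)-\Lambda(QWQ)|\leq2\|W\|\Lambda(I-Q)^{1/2}$. So $\Lambda$ is a norm limit of functionals given by finite rank operators, and hence it is given by a state $\Gamma^M\in\cM$.

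By (F1), a subsequence of $(\Gamma^M)$ converges to some $\Gamma\in\cM$. Along this subsequence, for each $L$,
\[
\tr[\Gamma W_L]=\lim_M\tr[\Gamma^MW_L]\leq\sup_M\tr[\Gamma^MW_M]=\sup_M\beta(W_M)\leq S.
\]
Thus $w(\Gamma)\leq S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:duality}]
We apply Lemma \ref{lem:linear} on $\cK^{\otimes n}$, viewed as a product of $2n$ factors, with $\Gamma_0=(\omega\otimes\rho^T)^{\otimes n}$ and $W_M=\min(C,M)^{[n]}$. Taking for $\cV$ the space of all $Y\oplus X^T$ with $X,Y\in\cB(\cH^{\otimes n})^{sa}$ gives \eqref{eq:Tn}. If $\Gamma$ is feasible in \eqref{eq:Tn} and $K\leq j\leq n$, then $\Gamma_{[j]}$ is feasible on $j$ copies and has the same cost. Moreover, $\Gamma_{[K]}$ is feasible for the linear relaxation. Finally, if $\Pi\in\cC(\rho,\omega)$, then $\Pi^{\otimes n}$ is feasible and has cost $F(\Pi)$. Hence $T_{\mathrm{lin}}\leq T_K\leq T_{K+1}\leq\dots\leq T$.

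Let $S_n$ be the supremum in \eqref{eq:two-body} for fixed $n$. The operator $(Y\oplus X^T)^{[n]}$ is of the form allowed in Problem \ref{prob:dual}, with the same objective value, so $S_n\leq T_n$. Now let $\cV$ be the real span of the operators
\[
P_s\ler{(Y\oplus X^T)\otimes I^{\otimes(n-2)}}P_s^*,\qquad X,Y\in\cB(\cH^{\otimes2})^{sa},
\]
where $s$ runs over all permutations. If $U\in\cV$ and $U\leq C^{[n]}$, then also $U^{[n]}\leq C^{[n]}$. The operator $U^{[n]}$ has the form $(Y\oplus X^T)^{[n]}$ with two-body $X$ and $Y$, and it has the same expectation in $\Gamma_0$ as $U$. So Lemma \ref{lem:linear} provides states $\Gamma^n\in\cS(\cK^{\otimes n})$ with
\[
\tr[\Gamma^n_{[K]}C]=S_n\quad\text{and}\quad\Gamma^n_{[2]}\in\cC(\rho^{\otimes2},\omega^{\otimes2}).
\]

The one-factor marginals of $\Gamma^n_{[j]}$ are $\omega$ and $\rho^T$. By (F1) and a diagonal argument, there is a subsequence along which $\Gamma^n_{[j]}$ converges in trace norm to a state $\gamma_j$ for every $j$. By (F2), $\gamma_j=\int\Sigma^{\otimes j}\dd\lambda(\Sigma)$. Taking the marginal of $\gamma_2$ on $\cH^{\otimes2}$ gives $\int\Sigma_1\otimes\Sigma_1\dd\lambda=\omega\otimes\omega$. In particular $\int\Sigma_1\dd\lambda=\omega$, and testing against the flip operator gives $\int\tr[\Sigma_1^2]\dd\lambda=\tr[\omega^2]$. Consequently
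\[
\int\|\Sigma_1-\omega\|_2^2\dd\lambda(\Sigma)=0.
\]
The same holds for $\Sigma_2$ and $\rho^T$, so $\lambda$ is concentrated on $\cC(\rho,\omega)$. By monotone convergence and lower semicontinuity,
\[
T\leq\int F(\Sigma)\dd\lambda(\Sigma)=\tr[\gamma_KC]\leq\sup_nS_n\leq\sup_nT_n\leq T.
\]
This proves (i) and \eqref{eq:two-body}.

The constraint in \eqref{eq:two-body}, tested on $\Sigma^{\otimes n}$, implies \eqref{eq:n-free}. In turn \eqref{eq:n-free}, tested on an optimal coupling, bounds the objective by $T$. This proves the last assertion.
\end{proof}

If $C=C_c^{(\cA)}$ with $c=\sum_kf_k(u_k)$ and $f_k\geq0$, then $\tr[\Gamma C^{[n]}]=F(\Gamma_{[1]})$, and so $T_K=T$. The next statement shows that in general both the two-body terms and the supremum over $n$ are necessary. It uses the Euclidean distance as cost, and the two states from the proof of \cite[Proposition 4]{BPTV}.

\begin{proposition}\label{prop:qubit}
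Let $\cH=\C^2$, $K=2$, $\cA=(\sigma_z/2,-\sigma_z/2)$ and $c=\sqrt{(x_1-y_1)^2+(x_2-y_2)^2}$, where $\sigma_z=\operatorname{diag}(1,-1)$. Let $\rho=\operatorname{diag}(3/4,1/4)$ and $\omega=\operatorname{diag}(1/4,3/4)$. Then $T=(2+\sqrt2)/4$, and $T_n<T$ for every $n\geq2$. If $X$ and $Y$ in Problem \ref{prob:dual} are sums of one-body operators, then the objective is at most $\sqrt2/2<T$, whatever $n$ is.
\end{proposition}

\begin{proof}
Label the basis vectors by $0$ and $1$, and identify diagonal states with probability distributions of initial and final labels. Let $Q$ be the projection onto the span of the two product basis vectors of $\cK$ with different labels. Then
\[
C_c^{(\cA)}=Q\otimes I+I\otimes Q-(2-\sqrt2)\,Q\otimes Q .
\]
So $F(\Pi)=2s-(2-\sqrt2)s^2$ with $s=\tr[\Pi Q]$, and this is increasing in $s\in[0,1]$. Every coupling has $s\geq1/2$. Equality holds for the distribution $\pi$ with $\pi(0,0)=\pi(1,1)=1/4$ and $\pi(0,1)=1/2$. This gives the value of $T$.

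Draw one pair from $\pi$ and repeat it $n$ times. The resulting state has cost $\sqrt2/2$ and one-factor marginals $\omega$ and $\rho^T$. Testing the dual constraint on it proves the last assertion.

For $0\leq a\leq b\leq n$, let $\nu_{a,b}$ be the uniform distribution on the pairs of strings $x,y\in\{0,1\}^n$ with $x_i\leq y_i$ for all $i$, $\sum_i x_i=a$ and $\sum_i y_i=b$. Its two marginals depend only on $a$ and only on $b$, respectively. Its cost is
\[
\frac{2(b-a)}n-(2-\sqrt2)\frac{(b-a)(b-a-1)}{n(n-1)}.
\]
The distribution $\pi^{\otimes n}$ is a mixture of all the $\nu_{a,b}$ with positive weights. Hence, for small $\eps>0$,
\[
\pi^{\otimes n}+\eps\ler{\nu_{0,2}+\nu_{1,1}-\nu_{0,1}-\nu_{1,2}}
\]
is feasible in \eqref{eq:Tn}. Its cost is $T-2\eps(2-\sqrt2)/(n(n-1))<T$.
\end{proof}

\section{The sharp order of the duality gap}\label{sec:rate}

From now on $C=C_c^{(\cA)}$. Let $\cF_k$ be the family of the functions $u_k\mapsto c(u_1,\dots,u_K)$ obtained by fixing the other $K-1$ pairs of variables. The \emph{rank} of $c$ is $\max_k\dim\operatorname{span}\cF_k$. For example, a sum of $r$ products $f_1(u_1)\cdots f_K(u_K)$ has rank at most $r$. Put
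\[
\delta(n,r)=\sqrt{\frac rn\log\ler{1+\frac nr}} .
\]

\begin{theorem}\label{thm:rate}
Let $n\geq K$ and $r\geq1$ be integers.
\begin{enumerate}
\item[(i)] If $c$ is a Borel function of rank at most $r$ with $0\leq c\leq1$, then for every $\cH$, every $\cA$ and all $\rho,\omega\in\cS(\cH)$,
\[
0\leq T-T_n\leq10\,K^{3/2}\,\delta(n,r).
\]
\item[(ii)] There is an absolute constant $\kappa>0$ with the following property. If $K\geq2$ and $r\geq3$, then there are a continuous cost $0\leq c\leq1$ of rank at most $r$, and commuting observables and states on a finite-dimensional space, all depending on $n$ and $r$, such that
\[
T-T_n\geq\kappa\,\delta(n,r).
\]
\end{enumerate}
\end{theorem}

In particular, non-commutativity and infinite dimension do not affect the order of the worst case. Taking $r=n$ in (ii) shows that no rate holds uniformly over all continuous costs with values in $[0,1]$.

\subsection{Correcting the marginals of a bipartite state}

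In the proof of (i) we will construct states of low cost whose marginals are only approximately correct. The following proposition turns them into couplings.

\begin{proposition}\label{prop:repair}
Let $\Sigma\in\cS(\cG_1\otimes\cG_2)$ and $\tau_i\in\cS(\cG_i)$ for $i=1,2$, and put
\[
h=\ler{\big\|\sqrt{\Sigma_1}-\sqrt{\tau_1}\big\|_2^2+\big\|\sqrt{\Sigma_2}-\sqrt{\tau_2}\big\|_2^2}^{1/2}.
\]
Then there is a state $\Pi$ with marginals $\tau_1$ and $\tau_2$ such that $\|\Pi-\Sigma\|_1\leq4h$.
\end{proposition}

Unlike in the classical case, $h$ cannot be replaced by a multiple of the trace distance of the marginals. To see this, take the vector state $\sqrt{1-\eps}\,|00\rangle+\sqrt\eps\,|11\rangle$ and $\tau_1=\tau_2=|0\rangle\langle0|$. Then $\|\Sigma_i-\tau_i\|_1=2\eps$, while the only admissible $\Pi$ is at distance $2\sqrt\eps$ from $\Sigma$.

\begin{proof}
Let $\cM$ be the compact convex set of states with marginals $\tau_1$ and $\tau_2$. We claim that for every bounded $V\geq0$,
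\begin{equation}\label{eq:lipschitz}
\tr[\Sigma V]\leq\max_{\Pi\in\cM}\tr[\Pi V]+2\|V\|h .
\end{equation}
By the Hahn--Banach theorem, the trace norm distance of $\Sigma$ from $\cM$ is the supremum of $\tr[\Sigma W]-\max_{\Pi \in \cM}\tr[\Pi W]$ over self-adjoint contractions $W$. So the proposition follows from \eqref{eq:lipschitz} with $V=I+W$.

\emph{Step 1: a second moment bound for optimal potentials.} Assume that the spaces are finite-dimensional. For positive definite operators $\theta_i$ on $\cG_i$ let
\begin{align*}
g(\theta_1,\theta_2)&=\max\lers{\tr[\Gamma V]\,\middle|\,\Gamma\geq0,\ \Gamma_1\leq\theta_1,\ \Gamma_2\leq\theta_2}\\
&=\min\lers{\tr[\theta_1B_1]+\tr[\theta_2B_2]\,\middle|\,B_1,B_2\geq0,\ B:=B_1\otimes I+I\otimes B_2\geq V}.
\end{align*}
These semidefinite programs are dual to each other and both are strictly feasible. Hence their values agree and are attained \cite{VB}. For optimal $\Gamma,B_1,B_2$ we have
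\[
0=\sum_i\tr[(\theta_i-\Gamma_i)B_i]+\tr[\Gamma(B-V)].
\]
Every term is the trace of a product of two positive operators. It follows that $(\theta_i-\Gamma_i)B_i=0$ and $B\sqrt\Gamma=V\sqrt\Gamma$. Since $B_1\otimes B_2\geq0$, we obtain, whenever $\tr[\theta_1]\leq1$,
\begin{equation}\label{eq:second-moment}
\sum_i\tr[\theta_iB_i^2]=\sum_i\tr[\Gamma_iB_i^2]\leq\tr[\Gamma B^2]=\tr[\Gamma V^2]\leq\|V\|^2 .
\end{equation}

\emph{Step 2: finite dimension and invertible marginals.} Assume in addition that $\tau_i$ and $\Sigma_i$ are invertible. For $t\in[0,1]$ put
\[
w_i(t)=(1-t)\sqrt{\tau_i}+t\sqrt{\Sigma_i},\qquad\phi(t)=g\ler{w_1(t)^2,w_2(t)^2}.
\]
The operators $w_i(t)$ are positive definite, and $\|w_i(t)\|_2\leq1$. The function $g$ is finite and concave on an open convex set, so it is locally Lipschitz. Thus $\phi$ is Lipschitz on $[0,1]$.

Let $t\in(0,1)$ be a point of differentiability, and let $B_1,B_2$ be optimal at $t$. Then $\phi(s)\leq\sum_i\tr[w_i(s)^2B_i]$ for all $s$, with equality at $s=t$. The two sides therefore have the same derivative at $t$. By the Cauchy--Schwarz inequality and \eqref{eq:second-moment},
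\[
\phi'(t)=2\sum_i\operatorname{Re}\tr\big[(\sqrt{\Sigma_i}-\sqrt{\tau_i})\,w_i(t)B_i\big]\leq2h\Big(\sum_i\tr[w_i(t)^2B_i^2]\Big)^{1/2}\leq2h\|V\|.
\]
Hence $\tr[\Sigma V]\leq\phi(1)\leq\phi(0)+2h\|V\|$. Let $\Gamma$ be optimal for $\phi(0)$. If $\tr[\Gamma]=1$, then $\Gamma\in\cM$. Otherwise
\[
\Gamma+\frac{(\tau_1-\Gamma_1)\otimes(\tau_2-\Gamma_2)}{1-\tr[\Gamma]}
\]
belongs to $\cM$ and dominates $\Gamma$. In both cases $\phi(0)\leq\max_{\Pi \in \cM}\tr[\Pi V]$, which proves \eqref{eq:lipschitz}.

\emph{Step 3: the general case.} Choose finite rank projections $Q_i^m$ increasing strongly to the identity of $\cG_i$. There are states $\tau_i^m\to\tau_i$ and $\Sigma^m\to\Sigma$, converging in trace norm, whose support projections are $Q_i^m$ and $Q_1^m\otimes Q_2^m$. To obtain them, compress, add a small multiple of the projection, and normalize. Let $h_m$ be the corresponding value of $h$. The Powers--St{\o}rmer inequality $\|\sqrt a-\sqrt b\|_2^2\leq\|a-b\|_1$ \cite{PS} shows that $h_m\to h$.

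Step 2, applied to the compression of $V$, gives states $\Pi^m$ with marginals $\tau_i^m$ and $\tr[\Sigma^mV]\leq\tr[\Pi^mV]+2\|V\|h_m$. By (F1), a subsequence of $(\Pi^m)$ converges to an element of $\cM$, and \eqref{eq:lipschitz} follows.
\end{proof}

\subsection{The upper bound}

We measure some of the copies and condition the others on the result, as in the de Finetti theorems of K\"onig and Renner \cite{KR} and of Brand\~ao and Harrow \cite{BH}. We condition only on a coarse summary of the outcomes. The summary determines the cost up to a small error, and its entropy is so small that conditioning hardly changes the marginals.

\begin{proof}[Proof of Theorem \ref{thm:rate}(i)]
We have $0\leq T_n\leq T\leq1$. If $n<2\max(K,r)$, then $n/r<2K$. Since $\log(1+x)/x$ is decreasing, this gives $\delta(n,r)^2\geq1/(2K)$, and the claim is trivial. So let $n\geq2\max(K,r)$, and put
\[
\delta=\delta(n,r),\qquad\eps=\frac{2r}n,\qquad m=\Big\lfloor\frac n{2K}\Big\rfloor,\qquad\ell=n-Km .
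\]
Then $r/n\leq\sqrt{r/n}\leq\delta$, $m\geq n/(4K)$ and $\ell\geq n/2\geq m$.

For probability measures $\nu_k$ on $\R^2$ write $c[\nu_1,\dots,\nu_K]=\int c\dd(\nu_1\otimes\dots\otimes\nu_K)$. For $\Sigma\in\cS(\cK)$ let $\pi_k(\Sigma)=\tr[\Sigma\, G_k(\cdot)]$. Then
\[
F(\Sigma):=\tr[\Sigma^{\otimes K}C]=c[\pi_1(\Sigma),\dots,\pi_K(\Sigma)].
\]
On signed measures define the seminorms $|\nu|_k=\sup_{f\in\cF_k}|\int f\dd\nu|$. As $\cF_k$ lies in a finite-dimensional space of bounded functions, a countable subfamily gives the same supremum, so all quantities below are measurable. Changing one measure at a time, we get
\begin{equation}\label{eq:telescope}
\big|c[\nu_1,\dots,\nu_K]-c[\nu_1',\dots,\nu_K']\big|\leq\sum_{k=1}^K|\nu_k-\nu_k'|_k .
\end{equation}
Modulo the kernel of $|\cdot|_k$, the probability measures lie in the unit ball of a normed space of dimension at most $r$. By the usual volume argument they have an $\eps$-net with at most $(1+2/\eps)^r=(1+n/r)^r$ elements. We fix such a net, with an ordering, for each $k$.

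\emph{Step 1: the measurement.} Let $\Gamma$ be a minimizer in \eqref{eq:Tn}. Replacing it by $\Gamma_{[n]}$, we may assume that it is symmetric. Divide the first $Km$ copies into $K$ blocks of size $m$, and measure $G_k$ on every copy in the $k$th block. Let $\hat\pi_k$ be the empirical distribution of the $m$ outcomes in this block. By symmetry,
\begin{equation}\label{eq:unbiased}
\E\,c[\hat\pi_1,\dots,\hat\pi_K]=\tr[\Gamma_{[K]}C]=T_n .
\end{equation}
Let $Z_k$ be the first point of the $k$th net with $|Z_k-\hat\pi_k|_k\leq\eps$, and let $Z=(Z_1,\dots,Z_K)$. For $z$ with $p_z=\Prob(Z=z)>0$, let $Q_z$ be the spectral projection of the event $\{Z=z\}$ on the first $Km$ copies. The conditional state of the remaining $\ell$ copies is
\[
\Theta^z=p_z^{-1}\tr_{\cK^{\otimes Km}}[(Q_z\otimes I)\Gamma(Q_z\otimes I)].
\]
It is symmetric, and $\sum_zp_z\Theta^z=\Gamma_{[\ell]}$. Let $\Sigma^z=\Theta^z_{[1]}\in\cS(\cK)$.

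\emph{Step 2: the cost of $\Sigma^Z$.} Fix $k$, and let $v_1,\dots,v_m$ be the outcomes in the $k$th block. Measure $G_k$ also on $m$ of the remaining copies, with outcomes $v_1',\dots,v_m'$ and empirical distribution $\hat\pi_k'$. This does not change the law of the earlier outcomes, and $\E[\hat\pi_k'\,|\,Z]=\pi_k(\Sigma^Z)$.

Since $\Gamma$ is symmetric, the joint law of $(v_i,v_i')_{i\leq m}$ is invariant under exchanging any $v_i$ with $v_i'$. This is all that the symmetrization argument of empirical process theory \cite[Section 2.3]{VW} requires. With independent uniform signs $e_1,\dots,e_m$, independent of the outcomes,
\[
\E|\hat\pi_k-\hat\pi_k'|_k=\frac1m\,\E\sup_{f\in\cF_k}\Big|\sum_{i=1}^me_i\ler{f(v_i)-f(v_i')}\Big| .
\]
For fixed outcomes, the vectors $(f(v_i)-f(v_i'))_{i\leq m}$ have Euclidean length at most $\sqrt m$, and they lie in a subspace of dimension at most $r$. The orthogonal projection of $(e_i)$ onto this subspace has mean square length at most $r$. Hence $\E|\hat\pi_k-\hat\pi_k'|_k\leq\sqrt{r/m}$. By the conditional Jensen inequality,
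\[
\E|\pi_k(\Sigma^Z)-\hat\pi_k|_k\leq\eps+\E|\pi_k(\Sigma^Z)-Z_k|_k\leq\eps+\E|\hat\pi_k'-Z_k|_k\leq2\eps+\sqrt{r/m}.
\]
Together with \eqref{eq:telescope} and \eqref{eq:unbiased}, this gives
\begin{equation}\label{eq:cost-estimate}
\E F(\Sigma^Z)\leq T_n+K\ler{2\eps+\sqrt{r/m}}\leq T_n+4K\delta+2K^{3/2}\delta .
\end{equation}

\emph{Step 3: the marginals of $\Sigma^Z$.} Let $\Omega^z$ be the marginal of $\Theta^z$ on $\cH^{\otimes\ell}$. Since $\sum_zp_z\Omega^z=\omega^{\otimes\ell}$, we have $\Omega^z\leq p_z^{-1}\omega^{\otimes\ell}$. By (F3),
\[
\ell\,\big\|\sqrt{\Sigma^z_1}-\sqrt\omega\big\|_2^2\leq\ell\,D(\Sigma_1^z\|\omega)\leq D(\Omega^z\|\omega^{\otimes\ell})\leq\log\frac1{p_z}.
\]
The same holds for $\Sigma_2^z$ and $\rho^T$. Let $h_z$ be the quantity $h$ of Proposition \ref{prop:repair} for $\Sigma^z$, $\tau_1=\omega$ and $\tau_2=\rho^T$. Since $Z$ takes at most $(1+n/r)^{Kr}$ values,
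\begin{equation}\label{eq:h-estimate}
\E h_Z^2\leq\frac2\ell\sum_zp_z\log\frac1{p_z}\leq\frac{4Kr}n\log\ler{1+\frac nr}=4K\delta^2 .
\end{equation}

\emph{Step 4: correction.} By Proposition \ref{prop:repair} there are couplings $\Pi^z\in\cC(\rho,\omega)$ with $\|\Pi^z-\Sigma^z\|_1\leq4h_z$. Since $0\leq C\leq I$,
\[
T\leq F(\Pi^z)\leq F(\Sigma^z)+\tfrac12\big\|(\Pi^z)^{\otimes K}-(\Sigma^z)^{\otimes K}\big\|_1\leq F(\Sigma^z)+2Kh_z .
\]
Averaging over $z$ and using \eqref{eq:cost-estimate} and \eqref{eq:h-estimate}, we obtain
\[
T\leq T_n+4K\delta+2K^{3/2}\delta+4K^{3/2}\delta\leq T_n+10K^{3/2}\delta. \qedhere
\]
\end{proof}

\subsection{The lower bound}

We construct a classical problem with many optimal plans. A coupling on $n$ copies can choose among these plans after seeing the whole sample, and it gains the largest of their random fluctuations.

\begin{proof}[Proof of Theorem \ref{thm:rate}(ii)]
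Put
\[
d=r-1\geq2,\qquad\lambda=1+\frac nd,\qquad t=\frac{\delta(n,d)}{200},\qquad\eta=\sqrt{48t}.
\]
The inequality $\log(1+x)\leq x/\sqrt{1+x}$ gives $\delta(n,d)\leq\lambda^{-1/4}$, so $\eta\leq\frac12\lambda^{-1/8}$. A maximal $\eta$-separated subset of the unit ball of $\R^{d-1}$ has at least $\eta^{-(d-1)}\geq2\lambda^{d/16}$ points. Lifting it to a hemisphere, we obtain unit vectors $a_0,\dots,a_M\in\R^d$ with
\begin{equation}\label{eq:packing}
|a_i-a_j|\geq\eta\quad(i\neq j),\qquad M\geq\lambda^{d/16}.
\end{equation}
Let $L=\lceil1/t\rceil$, and let $\varphi$ be the distribution function of the uniform measure on $\{1/L,2/L,\dots,1\}$. It is non-decreasing, and $|\varphi(s)-\varphi(s')|\leq|s-s'|+t$.

\emph{Step 1: the transport problem.} Let $\cX=\{0,1/L,\dots,1\}^M\times\Z_{M+1}$. Let $\mu$ be the law of $(\varphi(g_1),\dots,\varphi(g_M),b)$, where the $g_j$ are standard Gaussian, $b$ is uniform on $\Z_{M+1}$, and all are independent. For $u=((\alpha,b),(\alpha',b'))\in\cX^2$ put $\xi_0(u)=0$ and $\xi_j(u)=\alpha_j-\alpha_j'\in[-1,1]$ for $1\leq j\leq M$. Let $k\in\{0,\dots,M\}$ be the residue of $b'-b$, and define
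\[
f(u)=\begin{cases}(1+\xi_k(u))\,a_k&\text{if }\max_j|\xi_j(u)|\leq3t,\\0&\text{otherwise.}\end{cases}
\]
Identify $\cX$ with a finite subset of $\R$, and extend $f$ to a continuous map $\R^2\to\R^d$ with $|f|\leq2$. On $\cH=\ell^2(\cX)$, let each of the $K$ observables be multiplication by the coordinate, and let $\rho=\omega$ be the diagonal state given by $\mu$. The cost
\[
c(u_1,\dots,u_K)=\frac12-\frac18\langle f(u_1),f(u_2)\rangle
\]
is continuous, takes values in $[0,1]$, and has rank at most $d+1=r$.

\emph{Step 2: $T\geq3/8$.} Let $a\in\R^d$ be a unit vector, and let $a_j$ be a point of \eqref{eq:packing} nearest to $a$. We claim that
\begin{equation}\label{eq:certificate}
\langle a,f(u)\rangle\leq1+\xi_j(u)\qquad(u\in\cX^2).
\end{equation}
This is clear if $f(u)=0$ or $k=j$. Otherwise $|a-a_k|\geq\eta/2$, so $\langle a,a_k\rangle\leq1-\eta^2/8=1-6t$. Then
\[
\langle a,f(u)\rangle\leq(1+3t)(1-6t)\leq1-3t\leq1+\xi_j(u).
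\]
For $\Pi\in\cC(\rho,\omega)$, both marginals of $\pi=\pi_1(\Pi)=\pi_2(\Pi)$ equal $\mu$, and hence $\int\xi_j\dd\pi=0$. As $a$ was arbitrary, \eqref{eq:certificate} gives $|\int f\dd\pi|\leq1$. Therefore $F(\Pi)=\frac12-\frac18|\int f\dd\pi|^2\geq\frac38$.

\emph{Step 3: a coupling on $n$ copies.} Take independent standard Gaussians $g_{ij}$ and uniform elements $b_i\in\Z_{M+1}$, for $1\leq i\leq n$ and $1\leq j\leq M$. Put
\[
\bar g_j=\frac1n\sum_{i=1}^ng_{ij},\qquad s_j=\bar g_j\,\mathbf 1_{\{|\bar g_j|\leq t\}},\qquad g_{ij}'=g_{ij}-2s_j .
\]
The map $(g_{ij})_i\mapsto(g_{ij}')_i$ is an orthogonal reflection on a slab that is invariant under this reflection, and it is the identity outside the slab. So the $g_{ij}'$ are again independent standard Gaussians. Let $s_0=0$, and let $J$ be the smallest index in $\{0,\dots,M\}$ at which $s_j$ is maximal. Define
\[
x_i=\ler{(\varphi(g_{ij}))_j,\ b_i},\qquad y_i=\ler{(\varphi(g_{ij}'))_j,\ b_i+J},\qquad v_i=(x_i,y_i).
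\]
Given the Gaussians, the $b_i+J$ are independent and uniform. Thus both $(x_i)$ and $(y_i)$ have law $\mu^{\otimes n}$. The sequence $(v_i)$ is exchangeable, so its law defines a symmetric diagonal state in $\cC(\rho^{\otimes n},\omega^{\otimes n})$.

We always have $|\xi_j(v_i)|\leq2|s_j|+t\leq3t$, and hence $f(v_i)=(1+\xi_J(v_i))a_J$. Moreover $\xi_J(v_i)\geq0$, because $s_J\geq0$. By \eqref{eq:Tn},
\begin{equation}\label{eq:gain}
T_n\leq\frac12-\frac18\,\E\big[(1+\xi_J(v_1))(1+\xi_J(v_2))\big]\leq\frac38-\frac14\,\E\,\xi_J(v_1).
\end{equation}

\emph{Step 4: the size of the gain.} The variables $\zeta_j=g_{1j}-\bar g_j$ are independent of all the means $\bar g_1,\dots,\bar g_M$. They are centered Gaussians of variance $1-1/n\in[1/2,1]$, so their density is at least $\gamma=e^{-4}/\sqrt{2\pi}$ on $[-2,2]$. If $J\geq1$, then $s_J=\bar g_J\in(0,t]$ and $\xi_J(v_1)=\varphi(\zeta_J+s_J)-\varphi(\zeta_J-s_J)$. For a fixed $s\in[0,t]$,
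\[
\E\big[\varphi(\zeta_1+s)-\varphi(\zeta_1-s)\big]=\frac1L\sum_{l=1}^L\Prob\ler{|\zeta_1-l/L|\leq s}\geq2\gamma s .
\]
Conditioning on the means, we get
\begin{equation}\label{eq:gain-2}
\E\,\xi_J(v_1)\geq2\gamma\,\E s_J\geq\gamma t\,\Prob(s_J\geq t/2).
\end{equation}
We have $nt^2=(d\log\lambda)/200^2$. The quantity $d\log\lambda=d\log(1+n/d)$ is increasing in both $n$ and $d$, so it is at least $2\log2>1$. Hence
\[
p_0:=\Prob(t/2\leq\bar g_1\leq t)\geq\frac{t\sqrt n}{2\sqrt{2\pi}}\,e^{-nt^2/2}\geq\frac1{1200}\,\lambda^{-d/80000}.
\]
By \eqref{eq:packing}, $Mp_0\geq1/1200$. The means are independent, so $\Prob(s_J\geq t/2)=1-(1-p_0)^M\geq1-e^{-1/1200}$. Step 2, \eqref{eq:gain} and \eqref{eq:gain-2} now give
\[
T-T_n\geq\frac{\gamma\,(1-e^{-1/1200})}{800}\,\delta(n,r-1).
\]
Since $\delta(n,r-1)\geq\sqrt{2/3}\,\delta(n,r)$ for $r\geq3$, the proof is complete.
\end{proof}

\section{Applications to distinguished costs}\label{sec:applications}

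Theorem \ref{thm:rate}(i) extends to costs of infinite rank by approximation. Of particular interest is the cost
\begin{equation}\label{eq:pq}
c(x,y)=\Big(\sum_{k=1}^K|x_k-y_k|^q\Big)^{p/q}\qquad(p>0,\ q\geq1),
\end{equation}
for which $T^{\min(1,1/p)}$ is the quantum $(p,q)$-Wasserstein distance of \cite[Definition 1]{BPTV-p}. For $K\geq2$, the duality of \cite[Corollary 2]{BPTV} applies to this cost when $p=q$. Theorem \ref{thm:duality} applies for all $p$ and $q$, and part (iii) below bounds the error. We do not claim that the rates in the corollary are optimal for these particular classes.

\begin{corollary}\label{cor:applications}
Let $\rho,\omega\in\cS(\cH)$ and $n\geq\max(K,2)$.
\begin{enumerate}
\item[(i)] Suppose that the spectrum of each $A_k$ has at most $d$ points, as is the case if $\dim\cH\leq d$. Then $T-T_n\leq10K^{3/2}\delta(n,d^2)$ for every cost $0\leq c\leq1$.
\item[(ii)] Suppose that $\|A_k\|\leq1$ for all $k$, and that $0\leq c\leq1$ is $1$-Lipschitz in each $u_k$. Then
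\[
T-T_n\leq M_K\Big(\frac{\log n}n\Big)^{1/4}.
\]
\item[(iii)] Let $c$ be given by \eqref{eq:pq}, and suppose that $\tr[(\rho+\omega)|A_k|^p]<\infty$ for all $k$. Put $\theta_R(x)=|x|^p\,\mathbf 1_{\{|x|>R\}}$. Then for every $R>0$,
\[
T-T_n\leq M_{K,p,q}\Big(R^p\,\frac{(\log n)^{3/2}}{\sqrt n}+\sum_{k=1}^K\tr[(\rho+\omega)\,\theta_R(A_k)]\Big).
\]
In particular, the sum vanishes if $\|A_k\|\leq R$ for all $k$.
\end{enumerate}
The constants $M_K$ and $M_{K,p,q}$ depend only on the indicated parameters.
\end{corollary}

\begin{proof}
Only the values of $c$ on the product of the spectra matter. In (i) we set $c=0$ elsewhere, and then its rank is at most $d^2$.

For the other parts, suppose that $0\leq c\leq1$ and that $|c-\tilde c|\leq\eps$ for a real Borel function $\tilde c$ of rank at most $r$. Then
\begin{equation}\label{eq:approx}
T-T_n\leq2\eps+30K^{3/2}\delta(n,r+1).
\end{equation}
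This is trivial if $\eps>1$. Otherwise $\tilde c+\eps$ lies between $c$ and $c+2\eps$, takes values in $[0,3]$, and has rank at most $r+1$. Applying Theorem \ref{thm:rate}(i) to $(\tilde c+\eps)/3$ proves \eqref{eq:approx}.

In (ii), set $c=0$ outside $[-1,1]^{2K}$, and divide $[-1,1]^2$ into $N^2$ equal squares. Replacing each $u_k$ by the center of its square gives $\tilde c$ with $r\leq N^2$ and $\eps\leq2K/N$. Now choose $N=\lceil(n/\log n)^{1/4}\rceil$.

In (iii), put $\alpha=p/q$ and
\[
s_k=\min\Big(\frac{|x_k-y_k|}{2R},1\Big)^q,\qquad s=\frac1K\sum_{k=1}^Ks_k\in[0,1],\qquad c_R=K^\alpha(2R)^ps^\alpha .
\]
We have $c=c_R$ if all $|x_k|$ and $|y_k|$ are at most $R$, and we always have $c\leq2^pK^\alpha\max_k\max(|x_k|,|y_k|)^p$. Hence
\[
c_R\leq c\leq c_R+2^pK^\alpha\sum_{k=1}^K\ler{\theta_R(x_k)+\theta_R(y_k)}.
\]
The expectation of the last sum is determined by $\rho$ and $\omega$. So it suffices to show that the gap for the cost $s^\alpha$ is $O(n^{-1/2}(\log n)^{3/2})$.

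Divide the range of each $s_k$ into the $L+1$ intervals $[0,2^{-L}]$ and $(2^{-j},2^{1-j}]$, $1\leq j\leq L$. On the cube $[0,2^{-L}]^K$ we approximate $s^\alpha$ by $0$, with error at most $2^{-\alpha L}$. On any other product of these intervals, let $b$ be the largest right endpoint. There $b/(2K)\leq s\leq b$, and we truncate the series
\[
s^\alpha=b^\alpha\sum_{i\geq0}\binom\alpha i\Big(\frac sb-1\Big)^i
\]
at degree $L$. The error is at most $(1-\frac1{2K})^L\sum_i|\binom\alpha i|$, and this sum is finite because $\alpha>0$. In each variable $s_k$, the resulting function is a polynomial of degree at most $L$ on each of $L+1$ fixed intervals. Its rank is therefore at most $(L+1)^2$. Choose $L=\lceil M\log n\rceil$, where $M=M(K,\alpha)$ is so large that the approximation error is $O(n^{-1/2})$. Then \eqref{eq:approx} gives the claim.
\end{proof}

\end{document}
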